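\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\cube}{\textnormal{cube}}
\newcommand{\trunc}{\textnormal{trunc}}
\newcommand{\paths}{\textnormal{paths}}

\begin{document}

\title{An Elementary Error Analysis of `Regression Anytime'}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Bender and Schweizer for RAWBFST, a
least-squares Monte Carlo algorithm for conditional expectations with derivative weights.
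On every cube where the algorithm accepts its sample, the error obeys a deterministic uniform
bound. The probability of rejection is controlled by compactness and a scalar exponential
moment. Neither a matrix concentration inequality nor a change of measure is needed. The proof
covers all parameters of the original theorem and removes the logarithmic factor from its error
bound.
\end{abstract}

\section{Introduction}

Simulation methods for optimal stopping and for non-linear parabolic equations spend much of
their effort on conditional expectations. In least-squares Monte Carlo, popularized by Longstaff
and Schwartz \cite{LS}, these are estimated by regression on functions of the current state.
Glasserman and Yu \cite{GY} suggested regressing on functions of the next state instead, and
integrating the fitted function exactly. The data of such a `regression later' are free of
noise, so one may hope to beat the square-root rate of Monte Carlo.

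Bender and Schweizer \cite{BS} turned this hope into a theorem for one step of an Euler scheme.
Their algorithm, `Regression Anytime with Brute-Force SVD Truncation' (RAWBFST), cuts the state
space into small cubes. From each cube it simulates logarithmically many Euler steps and fits a
polynomial at their endpoints. As in the conditioned least-squares method of \cite{CM}, the fit is
discarded if the regression matrix is badly conditioned. The main result, \cite[Theorem 2.5]{BS},
bounds the mean squared error by $C\log(\Delta^{-1})^{D/2}\Delta^\rho$, where $\Delta$ is the step
size, $D$ is the dimension, and $\rho$ is limited only by smoothness. Its proof, the only one
we know of, extends the $L^2$-theory of noiseless regression in \cite{CDL} to non-orthonormal bases
and then verifies the hypotheses of this extension for the Euler scheme.

We show that this detour can be avoided. A truncated Euler step is much shorter than the side of a
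cube, for \emph{every} realization of the noise, and two consequences of this fact carry the proof.

The first consequence is that all points at which a polynomial is fitted or evaluated lie in the
cube enlarged by a factor of two. There, the Taylor remainder is uniformly small, and so is
the error of any fit which the algorithm accepts. This is the classical argument for local
polynomial fits, see \cite{Le}, \cite[Section 1.6]{Ts} and, for noiseless data at random points,
\cite{TAS}.

The second consequence is that a sample can only be rejected if its \emph{starting} points come close to
being rejected themselves. These are uniformly distributed, and for them the basis is exactly
orthonormal. Since the number of basis functions per cube is fixed, it suffices to test finitely many
directions. Here we combine the standard covering argument for singular values
\cite[Chapter 4]{Ve} with Maurer's lower tail bound for sums of non-negative variables \cite{Ma},
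whose short proof is included. That only the lower tail matters in least squares, and that it is the
easier one, was emphasized by Oliveira \cite{Ol}.

Section \ref{sec:alg} states the algorithm and the theorem and compares the two proofs. Section
\ref{sec:ls} contains two lemmas on least-squares fits in a fixed cube, and Section \ref{sec:proof}
derives the theorem from them. We close with a comment on several time steps.

\subsection*{Notation}
We write $|\cdot|_q$ for the $q$-norm of a vector, $\|\cdot\|_2$ for the spectral norm of a matrix, and
$\|\cdot\|_\infty$ for the supremum norm of a function. A function belongs to $\mathcal{C}^k_b(\R^D)$
if its partial derivatives of orders $0,\ldots,k$ are continuous and bounded. Throughout, $\xi$ is a
standard normal vector in $\R^D$, $\varphi$ is its density, and $\chi^2_D(\alpha)$ is defined by
$P(|\xi|_2^2>\chi^2_D(\alpha))=\alpha$. For $w\in\R^D$ and $r>0$, the vector $[w]_r$ has the
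components $\max(\min(w_d,r),-r)$.

\section{The algorithm, its convergence, and discussion}\label{sec:alg}

\subsection{Setting}

Let $b:\R^D\to\R^D$ and $\sigma:\R^D\to\R^{D\times D}$ be measurable. An Euler step of size
$\Delta$ from $x$ with innovation $w$ ends at
$$
T(x,w)=x+b(x)\Delta+\sigma(x)\sqrt{\Delta}\,w .
$$
Let $X_1$ have law $\mu_1$ and be independent of $\xi$, and put $X_2=T(X_1,\xi)$. Fix a multi-index
$\iota\in\N_0^D$ of order $n=|\iota|_1$, and let $H=(-1)^n(\partial^\iota\varphi)/\varphi$ be the
corresponding Hermite polynomial, which has degree $n$. The derivative weight, denoted by
$\mathcal{H}_{\iota,\Delta}$ in \cite{BS}, is $\Delta^{-n/2}H$. The function to be approximated is
\begin{equation}\label{eq:z}
z(x)=E[\Delta^{-n/2}H(\xi)\,y(X_2)\,|\,X_1=x]=\Delta^{-n/2}E[H(\xi)\,y(T(x,\xi))]
\end{equation}
for a given smooth $y:\R^D\to\R$. We work under the same standing assumption as \cite{BS}.

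\begin{ass}\label{ass}
There are positive constants $C_{1,f}$, $C_{2,f}$, $C_{b,\sigma}$ and a Lebesgue density $f$ of
$\mu_1$ such that, for all $x\in\R^D$,
$$
f(x)\le\frac{C_{1,f}}{(2\pi C_{2,f})^{D/2}}\exp\Big\{-\frac{|x|_2^2}{2C_{2,f}}\Big\},
\qquad |b(x)|_2+\|\sigma(x)\|_2\le C_{b,\sigma}.
$$
\end{ass}

\subsection{RAWBFST and the convergence theorem}

Let $\mathcal{L}_q$ be the $q$th Legendre polynomial, with $\mathcal{L}_q(1)=1$. Collect the
$K=\binom{D+Q}{D}$ functions
$$
p_\jj(u)=\prod_{d=1}^D\sqrt{2j_d+1}\,\mathcal{L}_{j_d}(u_d),\qquad \jj\in\N_0^D,\ |\jj|_1\le Q,
$$
in a column vector $p(u)$. They form a basis of the polynomials of degree at most $Q$. On $[-1,1]$,
the $\mathcal{L}_q$ are orthogonal with $\int_{-1}^1\mathcal{L}_q^2=2/(2q+1)$ and satisfy
$|\mathcal{L}_q|\le1$, see \cite{Sz}. Thus, for $V$ uniform on $[-1,1]^D$ and any unit vector
$v\in\R^K$,
\begin{equation}\label{eq:legendre}
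E[(v^\top p(V))^2]=1,\qquad
(v^\top p(V))^2\le|p(V)|_2^2\le m:=\sum_{|\jj|_1\le Q}\ \prod_{d=1}^D(2j_d+1).
\end{equation}

\begin{alg}[{\cite[Algorithm 2.3]{BS}}]\label{alg}
The parameters are $L,Q\in\N$, $\tau\in(0,1)$, and positive constants $c_\bullet$,
$\gamma_\bullet$ which determine
\begin{gather*}
h=c_{\cube}\Delta^{\gamma_{\cube}},\qquad
r_1=\sqrt{C_{2,f}\,\chi^2_D(c_{1,\trunc}\Delta^{\gamma_{1,\trunc}})},\\
r_2=\sqrt{2\log\big(c_{2,\trunc}\Delta^{-\gamma_{2,\trunc}}\log(\Delta^{-1})\big)}.
\end{gather*}
\begin{itemize}
\item Step 1: Let $I$ be the set of $\ii\in\Z^D$ for which the cube
$\Gamma_\ii=\prod_d(hi_d,h(i_d+1)]$ meets the ball $\{|x|_2\le r_1\}$, and let
$\Gamma=\bigcup_{\ii\in I}\Gamma_\ii$. Carry out Steps 2--4 for each $\ii\in I$.
\item Step 2: With $a_\ii$ the center of $\Gamma_\ii$, put $\psi_\ii(x)=2(x-a_\ii)/h$. The basis
functions are the components of $p\circ\psi_\ii$.
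\item Step 3: Draw uniform points $U_{\ii,l}\in\Gamma_\ii$ and copies $\xi_{\ii,l}$ of $\xi$,
$l=1,\ldots,L$, all independent. Put $X_{\ii,l}=T(U_{\ii,l},[\xi_{\ii,l}]_{r_2})$, and let $A_\ii$ be
the $L\times K$-matrix with rows $p(\psi_\ii(X_{\ii,l}))^\top$.
\item Step 4: If the smallest singular value $\min_{|v|_2=1}|A_\ii v|_2$ is at least
$\sqrt{\tau L}$, \emph{accept} the sample and let $\alpha_\ii\in\R^K$ be the unique minimizer of
$$
\alpha\mapsto\sum_{l=1}^L\big(y(X_{\ii,l})-\alpha^\top p(\psi_\ii(X_{\ii,l}))\big)^2 .
$$
Otherwise, \emph{reject} it and put $\alpha_\ii=0$.
\item Step 5: The output $\hat z$ vanishes outside $\Gamma$, and for $x\in\Gamma_\ii$, $\ii\in I$,
$$
\hat z(x)=\Delta^{-n/2}\,\alpha_\ii^\top
E\big[H([\xi]_{r_2})\,p\big(\psi_\ii(T(x,[\xi]_{r_2}))\big)\big].
$$
\end{itemize}
\end{alg}

In \cite{BS}, the minimizer in Step 4 is written out by means of the singular value decomposition
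of $A_\ii$. We will not need this formula. Section \ref{sec:proof} proves the following result.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold, and let $\rho\in\N$, $Q\ge n+\rho$ and
$y\in\mathcal{C}_b^{Q+1}(\R^D)$. In Algorithm \ref{alg}, take
$$
\gamma_{\cube}=\frac{n+\rho}{2(Q+1)},\qquad \gamma_{1,\trunc}=\rho,\qquad
\gamma_{2,\trunc}\ge n+\rho,
$$
and, with constants $c_{1,\paths}>2m$ and $c_{2,\paths}>0$,
$$
L=\lceil\rho\,c_{1,\paths}\log(c_{2,\paths}\Delta^{-1})\rceil,\qquad
0<\tau<1-\Big(\frac{2m}{c_{1,\paths}}\Big)^{1/2}.
$$
Then
$$
E\Big[\int_{\R^D}|z(x)-\hat z(x)|^2\,\mu_1(dx)\Big]\le C\Delta^\rho
\qquad\text{for all }\Delta\le\Delta_0,
$$
where $C,\Delta_0>0$ depend only on the constants above and on the $\mathcal{C}_b^{Q+1}$-norm of $y$.
\end{thm}

\begin{rem}
Theorem 2.5 of \cite{BS} is the same statement with three changes: it takes
$\gamma_{2,\trunc}=1.5(n+\rho)$, it has the larger number $\frac23+\frac83m$ in place of $2m$ in both
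conditions, and its bound is $C\log(\Delta^{-1})^{D/2}\Delta^\rho$. Every parameter choice admitted there is
therefore admitted here, and Theorem \ref{thm:main} (with $\Delta_0\le e^{-1}$) implies it in full.
\end{rem}

\subsection{Discussion}

\subsubsection{Comparison to the original proof}

The proof in \cite[Sections 4.1 and 5]{BS} consists of a general regression theorem and seven lemmas.
It measures the regression error in $L^2$ of the law of the endpoints $X_{\ii,l}$, and so it has to
study the Gram matrix of the basis under this law. The extreme eigenvalues are located by moment
estimates and Gershgorin's theorem. The empirical Gram matrix is then controlled by an eigenvalue
perturbation bound and the matrix Bernstein inequality \cite{Tr}. Finally, a change of measure and a
bound on $\chi^2$-quantiles transfer the error to $\mu_1$. This costs the volume of $\Gamma$, which is
the factor $\log(\Delta^{-1})^{D/2}$.

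None of these steps occurs below. The law of the endpoints is never examined, and the error bound
holds at each point of $\Gamma$, so that it can be integrated against $\mu_1$ directly.

We keep from \cite{BS} the distinction between accepted cubes, rejected cubes and the complement of
$\Gamma$, as well as the use of Taylor's formula and of Gaussian integration by parts. The pathwise
bound \eqref{eq:short} also appears there, where it serves to bound the basis functions. So does
the remark that acceptance controls the norm of the coefficient vector. Lemma \ref{lem:fit} amounts to
applying that remark to the residual instead of $y$.

\subsubsection{Limitations}

Like the original theorem, Theorem \ref{thm:main} concerns $\Delta\to0$ for fixed $D$ and $Q$, with
unspecified $C$ and $\Delta_0$. The prefactor $N$ in Lemma \ref{lem:reject} grows at least
exponentially in $K$, while the matrix Bernstein inequality has the prefactor $2K$. Hence the
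smaller threshold $2m$ is not a recommendation for the sample size at a given $\Delta$. We neither
use nor reprove the non-asymptotic bound for general bases in \cite[Theorem 4.3]{BS}.

\section{Least-squares interpolation on a reference cube}\label{sec:ls}

Let $B=[-2,2]^D$, and let $S$ be the unit sphere of $\R^K$. Given points $W_1,\ldots,W_L\in B$, let
$A$ be the matrix with rows $p(W_l)^\top$. In line with Step 4, we call the points accepted if
$|Av|_2^2\ge\tau L$ for all $v\in S$, and rejected otherwise. We first show that a fit at accepted
points is, up to a constant, a best uniform approximation.

\begin{lem}[Accepted points]\label{lem:fit}
Let $W_1,\ldots,W_L\in B$ be accepted, let $g:B\to\R$ be bounded, and let $\alpha$ minimize
$\sum_l(g(W_l)-\alpha^\top p(W_l))^2$. Then, for every $\beta\in\R^K$,
$$
\sup_B|g-\alpha^\top p|\le\Big(1+\tau^{-1/2}\max_B|p|_2\Big)\sup_B|g-\beta^\top p|.
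$$
\end{lem}

\begin{proof}
Put $\epsilon=\sup_B|g-\beta^\top p|$ and $G=(g(W_l))_{l\le L}$. The orthogonal projection onto the
range of $A$ maps $G$ to $A\alpha$, and hence $G-A\beta$ to $A(\alpha-\beta)$. Therefore
$$
\sqrt{\tau L}\,|\alpha-\beta|_2\le|A(\alpha-\beta)|_2\le|G-A\beta|_2\le\sqrt{L}\,\epsilon .
$$
Now use $|g-\alpha^\top p|\le\epsilon+|\alpha-\beta|_2\,|p|_2$ on $B$.
\end{proof}

Next, we show that uniform random points are rarely rejected, even after an arbitrary small
displacement.

\begin{lem}[Probability of rejection]\label{lem:reject}
Let $\tau<t<1$. There are $\delta\in(0,1]$ and $N\in\N$, depending only on $D,Q,\tau,t$, with the
following property. If $V_1,\ldots,V_L$ are independent and uniform on $[-1,1]^D$, and
$W_1,\ldots,W_L$ are any random points with $|W_l-V_l|_2\le\delta$, then
$$
P(W_1,\ldots,W_L\text{ are rejected})\le N\exp\Big\{-\frac{(1-t)^2L}{2m}\Big\}.
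$$
\end{lem}

\begin{proof}
The function $F(v,u)=(v^\top p(u))^2$ is uniformly continuous on the compact set $S\times B$. Choose
$\delta\in(0,1]$ such that $F$ changes by at most $t-\tau$ when each argument moves by at most
$\delta$. Choose $v_1,\ldots,v_N\in S$ such that every $v\in S$ is within distance $\delta$ of one of
them. Note that $W_l\in B$. If the points are rejected, then $\sum_lF(v,W_l)<\tau L$ for some
$v\in S$, and so $\sum_lF(v_k,V_l)<tL$ for some $k\le N$.

Fix $k$. By \eqref{eq:legendre}, the i.i.d.\ variables $Z_l=F(v_k,V_l)\ge0$ satisfy $E[Z_l]=1$ and
$E[Z_l^2]\le mE[Z_l]=m$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have
$E[e^{-sZ_l}]\le1-s+s^2m/2\le e^{-s+s^2m/2}$ for $s>0$. Markov's inequality with $s=(1-t)/m$ gives
$$
P\Big(\sum_{l=1}^LZ_l<tL\Big)\le e^{L(st-s+s^2m/2)}=\exp\Big\{-\frac{(1-t)^2L}{2m}\Big\}.
$$
Summing over $k$ proves the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

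From now on, the hypotheses of the theorem hold, and $\Delta\le e^{-1}$ is so small that $r_1$ and
$r_2$ are well defined and positive and $L\ge K$. The letter $C$ denotes constants with the
dependence stated in the theorem. In particular, they do not depend on $\Delta$, $x$, $\ii$ or the
sample. As $H$ has degree $n$ and $|[w]_{r_2}|_2\le|w|_2$,
\begin{equation}\label{eq:H}
|H(w)|+|H([w]_{r_2})|\le C(1+|w|_2)^n,\qquad w\in\R^D.
\end{equation}
We begin by comparing $z$ with its truncated counterpart
$$
\tilde z(x)=\Delta^{-n/2}E\big[H([\xi]_{r_2})\,y(T(x,[\xi]_{r_2}))\big].
$$

\begin{lem}[Gaussian estimates]\label{lem:gauss}
We have $\|z\|_\infty\le C$ and $\|z-\tilde z\|_\infty\le C\Delta^{\rho/2}$.
\end{lem}

\begin{proof}
Since $H\varphi=(-1)^n\partial^\iota\varphi$, integration by parts in \eqref{eq:z} gives
$$
z(x)=\Delta^{-n/2}\int_{\R^D}\partial_w^\iota\big[y(T(x,w))\big]\,\varphi(w)\,dw .
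$$
By the chain rule, each of the $n$ derivatives produces a factor $\sqrt\Delta$ and a derivative of
$y$ along a column of $\sigma(x)$. This proves the first bound.

The integrands defining $z$ and $\tilde z$ agree unless $|\xi|_\infty>r_2$. This event has
probability at most $2De^{-r_2^2/2}\le C\Delta^{\gamma_{2,\trunc}}\le C\Delta^{n+\rho}$. By
\eqref{eq:H} and the Cauchy--Schwarz inequality,
\[
|z(x)-\tilde z(x)|\le C\Delta^{-n/2}\,\|y\|_\infty\,E\big[(1+|\xi|_2)^{2n}\big]^{1/2}
\Delta^{(n+\rho)/2}\le C\Delta^{\rho/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $t=1-(2m/c_{1,\paths})^{1/2}\in(\tau,1)$, and take $\delta$ and $N$ from Lemma \ref{lem:reject}.
We have $\gamma_{\cube}<1/2$, because $n+\rho\le Q$, and $r_2^2=O(\log(\Delta^{-1}))$. Hence there is
a $\Delta_0>0$ such that, for $\Delta\le\Delta_0$ and all $x,w\in\R^D$, $\ii\in I$,
\begin{equation}\label{eq:short}
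\big|\psi_\ii(T(x,[w]_{r_2}))-\psi_\ii(x)\big|_2
\le\frac{2C_{b,\sigma}(\Delta+\sqrt{D\Delta}\,r_2)}{c_{\cube}\Delta^{\gamma_{\cube}}}\le\delta .
\end{equation}
In particular, $\psi_\ii(T(x,[w]_{r_2}))\in B$ whenever $x\in\Gamma_\ii$. Fix $\ii\in I$.

\emph{Rejected samples.} By \eqref{eq:short}, Lemma \ref{lem:reject} applies to
$V_l=\psi_\ii(U_{\ii,l})$ and $W_l=\psi_\ii(X_{\ii,l})$, whose matrix $A$ is $A_\ii$. By the choice
of $t$ and $L$,
\begin{equation}\label{eq:rejected}
P(\text{the sample on }\Gamma_\ii\text{ is rejected})\le Ne^{-L/c_{1,\paths}}
\le Nc_{2,\paths}^{-\rho}\,\Delta^\rho .
\end{equation}

\emph{Accepted samples.} Let $g(u)=y(a_\ii+hu/2)$, so that $y=g\circ\psi_\ii$. The derivatives of $g$
of order $Q+1$ are bounded by $Ch^{Q+1}\le C\Delta^{(n+\rho)/2}$. Its Taylor polynomial of degree $Q$
at $0$, which has the form $\beta^\top p$, is therefore within $C\Delta^{(n+\rho)/2}$ of $g$ on $B$.
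If the sample is accepted, Lemma \ref{lem:fit} yields
$\sup_B|g-\alpha_\ii^\top p|\le C\Delta^{(n+\rho)/2}$. Together with \eqref{eq:H}, this shows for all
$x\in\Gamma_\ii$ that
\begin{align}
|\tilde z(x)-\hat z(x)|
&=\Delta^{-n/2}\Big|\int_{\R^D}H([w]_{r_2})\,(g-\alpha_\ii^\top p)
\big(\psi_\ii(T(x,[w]_{r_2}))\big)\,\varphi(w)\,dw\Big|\nonumber\\
&\le C\Delta^{\rho/2}.\label{eq:accepted}
\end{align}

\emph{Conclusion.} Let $x\in\Gamma_\ii$. If the sample is accepted, then
$|z(x)-\hat z(x)|\le C\Delta^{\rho/2}$ by \eqref{eq:accepted} and Lemma \ref{lem:gauss}. If it is
rejected, then $\hat z(x)=0$ and the error is at most $\|z\|_\infty\le C$. As $\ii$ was arbitrary,
\eqref{eq:rejected} gives
$$
\sup_{x\in\Gamma}E\big[|z(x)-\hat z(x)|^2\big]\le C\Delta^\rho .
$$
Outside $\Gamma$, the error is again at most $\|z\|_\infty$. Since $\Gamma$ contains the ball
$\{|x|_2\le r_1\}$, Assumption \ref{ass} and the definition of $r_1$ imply
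$$
\mu_1(\R^D\setminus\Gamma)\le C_{1,f}\,P(C_{2,f}|\xi|_2^2>r_1^2)=C_{1,f}\,c_{1,\trunc}\,\Delta^\rho .
$$
The theorem follows from the last two displays and Fubini's theorem.
\end{proof}

\section{Outlook}

In dynamic programming, $y$ is itself the result of an earlier approximation. Acceptance does not
depend on $y$, and $\hat z$ is linear in $y$. Thus Lemma \ref{lem:fit} with $\beta=0$, combined with
\eqref{eq:H} and \eqref{eq:short}, shows that a perturbation of $y$ of uniform size $\epsilon$,
smooth or not, changes $\hat z$ by at most $C\Delta^{-n/2}\epsilon$ for every sample. This estimate
is too weak to be iterated over $\Delta^{-1}$ time steps, since its constant exceeds one even for
$n=0$. An error analysis of the multi-step schemes tested in \cite[Section 3]{BS} would need a finer
stability bound, which we do not attempt here.

\end{document}
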